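# Sharp step-size conditions for first and second order distributed methods with sparsified directed communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Skipping transmissions at random lowers the communication cost of distributed optimization, but one-way messages destroy the symmetry behind the usual stability arguments. We study the constant step-size methods of Fodor et al. for $L$-smooth, $\mu$-strongly convex, twice differentiable local costs on a connected network with a symmetric weight matrix $W$. For the first order method we prove a mean square error bound on the whole range $\alpha<(1+\lambda_n(W))/L$, which cannot be enlarged. The links need only be *reciprocal*: given the past, the two directions of an edge are equally likely to work. Neither independence nor boundedness of the iterates is assumed. For the undamped second order method, whose unidirectional analysis was left open, we prove convergence to the solution of the penalized problem when the link probabilities tend to one and $\alpha(L-2\mu)$ is below the smallest eigenvalue of the signless Laplacian. Above that threshold, convergence can fail on every network. On non-bipartite graphs, a sufficiently small step size of order $\mu/L^2$ makes this method mean square stable for all reciprocal links, and this order is necessary in the worst case.

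**Keywords:** Distributed optimization, Unidirectional communication, Mean square stability, Second order methods

## 1 Introduction

Distributed gradient and Newton-like methods minimize a sum of local costs through exchanges between neighbors. Their behavior under reliable communication is well understood. Less is known when a node may use a neighbor's estimate without that neighbor hearing back.

Fodor, Jakovetić, Krejić, Krklec Jerinkić and Škrbić [1] consider a family of such methods, in which the nodes transmit independently with probability $p_k$ at iteration $k$. Their main theorem concerns the first order unidirectional method with $\alpha<\min\{1/(2L),(1+\lambda_n(W))/L\}$. It gives convergence in the expected norm if $p_k\to1$, at a linear rate if $p_k\to1$ geometrically. When $p_k$ is only bounded below, their error bound *assumes* that the iterates are bounded in expectation, and its constant is proportional to $1/\alpha$. They leave the second order unidirectional methods open.

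This paper has three aims:

1. to prove stability of the first order method instead of assuming it, on the largest possible step-size range and without independence;
2. to analyze the second order methods as implemented in [1], that is, without damping;
3. to show by converses and examples that the resulting conditions are needed.

Table 1 summarizes the step-size conditions, in the notation of Section 2.

**Table 1** Step-size conditions for smooth, strongly convex local costs

| Method | Links | Condition | Conclusion | Tightness |
|---|---|---|---|---|
| First order | reciprocal, any probabilities | $\alpha L<1+\lambda_n$ | mean square bound | exact for every $W$ |
| Second order | probabilities tend to one | $\alpha(L-2\mu)<\chi$ | mean square convergence | exact for every $W$, apart from equality |
| Second order | reciprocal, any probabilities, non-bipartite graph | $\alpha\le\tau^2\delta\mu/(64L^2)$ | mean square bound | exact up to a constant on a family of 4-regular graphs |

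Subsection 1.1 reviews earlier work. Subsections 2.1 and 2.2 set up the model and the methods, and Subsection 2.3 states and proves the convergence results. Section 3 contains the tightness results and a comparison with [1]. Section 4 concludes.

### 1.1 Related work

With perfect communication, the step-size bound $(1+\lambda_n)/L$ for the distributed gradient method [2] is due to Yuan, Ling and Yin [3]. Random weight matrices with symmetric realizations are treated in [4, 5]. One-way randomness has been studied for broadcast gossip [6] and for diffusion methods [7], whose updates differ from the one considered here. Recent methods for random or time-varying digraphs [8, 9] also use different updates, with auxiliary variables.

Three works are closest to our first order result. Larsson and Michelusi [10] allow weight matrices that are symmetric only in expectation. They treat the fluctuations as noise in a contraction, and secure stability by tuning an additional consensus step size. Wu, Liu, Magnússon and Johansson [11] handle arbitrary asynchrony in a block maximum norm, under the condition $\alpha<2\min_iW_{ii}/L$. Frasca and Hendrickx [12, Lemma 3] bound the second moment of a random Laplacian under arbitrary correlations, and a direct use of their bound leads to the same condition.

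We borrow the Cauchy–Schwarz step of [12], but apply it only to the fluctuation and treat the mean spectrally. This replaces $2\min_iW_{ii}$ by $1+\lambda_n$ without changing the algorithm. The latter quantity is never smaller, and on the complete graph with weights $1/n$ it is larger by the factor $n/2$.

The global convergence theorems for the second order methods in [13, 14] use a damped step. So do those of [15], which adds bidirectional idling and reports that the full step converges in simulations. Our condition for the full step is a nonlinear counterpart of the classical convergence criterion for the Jacobi iteration. The view of sparsification as an inexact search direction, used in Lemma 2.4, comes from [1, 15].

Finally, heavy tails caused by gradient sampling in decentralized methods are studied in [16]. In Subsection 3.3 they arise from the communication alone.

## 2 Methods

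### 2.1 Optimization and network models

Let $G$ be a simple, connected, undirected graph with $n\ge2$ nodes, edge set $E$ and neighborhoods $\Omega_i$. The matrix $W$ is symmetric and stochastic, with a positive diagonal, and for $i\neq j$ we have $W_{ij}>0$ exactly when $\{i,j\}\in E$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Matrices of size $n\times n$ act blockwise on $\mathbb R^{ns}$. We write $\|x\|_A^2=x^TAx$, and $\sum_E$ for a sum over unordered edges.

**Assumption 2.1.** *Each $f_i:\mathbb R^s\to\mathbb R$ is twice differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$.*

Put $d_i=1-W_{ii}$ and $D=\operatorname{diag}(d_i)$. The Laplacian $\mathcal L=I-W$ and the signless Laplacian $Q=2D-\mathcal L$ satisfy

$$x^T\mathcal Lx=\sum_EW_{ij}\|x_i-x_j\|^2,\qquad x^TQx=\sum_EW_{ij}\|x_i+x_j\|^2 .$$

Define

$$\delta=\min_id_i,\qquad \chi=\lambda_{\min}(Q),\qquad \tau=\lambda_{\min}(D^{-1/2}QD^{-1/2}).$$

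Then $\tau\le1$ and $\chi\ge\tau\delta$. Both $\chi$ and $\tau$ are positive exactly when $G$ is not bipartite.

Let $x^*$ minimize $\sum_if_i$, and let $F(x)=\sum_if_i(x_i)$. The minimizer $x'$ of $F$ stacks the local minimizers. As in [1], the target is the minimizer $x^\bullet$ of the penalized function

$$\Phi(x)=\alpha F(x)+\tfrac12x^T\mathcal Lx ,$$

whose blocks lie within $O(\alpha)$ of $x^*$ [3]. Since $\alpha\nabla F(x^\bullet)=-\mathcal Lx^\bullet$, we have $\mathcal Lx^\bullet\ne0$ unless the $f_i$ have a common minimizer.

With $\sigma^2=\sum_i\|\nabla f_i(x^*)\|^2$, the disagreement of $x^\bullet$ satisfies

$$J:=(x^\bullet)^T\mathcal Lx^\bullet\le\frac{\alpha^2\sigma^2}{1-\lambda_2}.\tag{1}$$

Indeed, let all blocks of $\bar x$ equal $x^*$. The map $\nabla F$ is monotone and the blocks of $\nabla F(\bar x)$ sum to zero, so

$$J=-\alpha\langle\nabla F(x^\bullet),x^\bullet-\bar x\rangle\le-\alpha\langle\nabla F(\bar x),x^\bullet-\bar x\rangle\le\alpha\sigma\sqrt{J/(1-\lambda_2)}.$$

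### 2.2 Algorithmic framework

From a deterministic point $x^0$, the methods of [1] iterate

$$x_i^{k+1}=x_i^k-(M_i^k)^{-1}g_i^k,\qquad g_i^k=\alpha\nabla f_i(x_i^k)+\sum_{j\in\Omega_i}W_{ij}\,\xi_{ij}^k\,(x_i^k-x_j^k).\tag{2}$$

Here $\xi_{ij}^k\in\{0,1\}$ indicates that node $i$ uses the estimate of node $j$. The *first order* method has $M_i^k=I$. The *second order* method has $M_i^k=d_iI+\alpha\nabla^2f_i(x_i^k)$. We write $M^k$ for the corresponding block diagonal matrix, and define the step-size margin

$$\gamma=\begin{cases}1+\lambda_n-\alpha L&\text{for the first order method,}\\ \chi-\alpha(L-2\mu)&\text{for the second order method.}\end{cases}\tag{3}$$

We allow the $\xi_{ij}^k$ to have any joint law. Let $\mathcal F_k$ be generated by the link variables before iteration $k$, let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and put $p_{ij}^k=\mathbb E_k\,\xi_{ij}^k$. Throughout, $q_k\in[0,1]$ is a deterministic number such that $1-p_{ij}^k\le q_k$ almost surely for all links. The choice $q_k=1$ is always admissible. Each $x^k$ takes finitely many values, so all expectations below are finite.

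**Assumption 2.2 (reciprocity).** *For all $k$ and all $\{i,j\}\in E$, $p_{ij}^k=p_{ji}^k$ almost surely.*

The realized graphs may therefore be directed, and the links may be arbitrarily correlated within an iteration. The probabilities may vary across edges and depend on the history. We call the links *uniform* if $p_{ij}^k=1-q_k$ for all of them.

In [1], the nodes draw independent Bernoulli variables $z_i^k$ with mean $p_k$. The unidirectional methods use $\xi_{ij}^k=z_j^k$, and the bidirectional ones use $\xi_{ij}^k=z_i^kz_j^k$. Both models are uniform, with $q_k=1-p_k$ and $q_k=1-p_k^2$ respectively. The first and second order unidirectional methods are called FUI and SUI when $p_k$ increases to one, and FUD and SUD when $p_k=1/(k+1)$.

### 2.3 Convergence analysis

The first theorem places no restriction on the size of the link probabilities.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and consider either of the following cases.*

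- *(F) The first order method with $\alpha<(1+\lambda_n)/L$. Put $\Delta=I$ and $\beta=1+\lambda_n-\alpha L$.*
- *(S) The second order method on a non-bipartite graph with $\alpha\le\tau^2\delta\mu/(64L^2)$. Put $\Delta=D$ and $\beta=\tau/2$.*

*Let $\rho=1-\beta\alpha\mu/2$. Then, for all $k$,*

$$\mathbb E\|x^k-x^\bullet\|_\Delta^2\le\rho^k\|x^0-x^\bullet\|_\Delta^2+\frac{6\alpha^2\sigma^2}{\beta(1-\lambda_2)}\sum_{t=0}^{k-1}\frac{\rho^{k-1-t}\,q_t}{\max\{(1-q_t)^2,\alpha\mu\}}.\tag{4}$$

*In particular, $\mathbb E\|x^k\|^2$ is bounded uniformly in $k$ and in the law of the links. If all $p_{ij}^k\ge p_{\min}>0$, then*

$$\mathbb E\|x^k-x^\bullet\|_\Delta^2\le\rho^k\|x^0-x^\bullet\|_\Delta^2+\frac{12\,\alpha\,\sigma^2}{\beta^2\mu(1-\lambda_2)}\cdot\frac{1-p_{\min}}{p_{\min}^2}.\tag{5}$$

Both cases imply $\gamma>0$: in (F) we have $\gamma=\beta$, and in (S) we have $\alpha L\le\tau\delta/64<\chi$. The second theorem covers the whole range $\gamma>0$.

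**Theorem 2.2.** *Let Assumption 2.1 hold, and consider either method with $\gamma>0$. There are $\bar q>0$ and $\varrho\in(0,1)$, depending only on $\alpha,\mu,L,W$, with the following properties.*

*(a) Suppose that $\limsup_kq_k<\bar q$, or that the hypotheses of Theorem 2.1 hold. Then there is a constant $C$ such that, for $r\in\{1,2\}$ and all $k$,*

$$\mathbb E\|x^k-x^\bullet\|^r\le C\Big(\varrho^k+\sum_{t=0}^{k-1}\varrho^{k-1-t}q_t\Big).\tag{6}$$

*(b) Suppose that the links are uniform and that the $f_i$ have no common minimizer. There is $c>0$, independent of $x^0$ and of the law of the links, such that for all $k$,*

$$\mathbb P\big(\|x^k-x^\bullet\|+\|x^{k+1}-x^\bullet\|\ge c\big)\ge c\,q_k.\tag{7}$$

*Moreover, $x^k$ converges to $x^\bullet$*

- *in probability, or equivalently in mean square, if and only if $q_k\to0$;*
- *R-linearly in the expected norm, or equivalently in mean square, if and only if $q_k\to0$ R-linearly;*
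- *almost surely if and only if $\sum_kq_k<\infty$.*

*(c) Suppose that all $p_{ij}^k\le\epsilon_k$ for a deterministic sequence $\epsilon_k\to0$. Then (6) holds with $x'$ in place of $x^\bullet$ and $\epsilon_t$ in place of $q_t$.*

Parts (a) and (b) apply to FUI and SUI. Part (c) applies to FUD and SUD, and gives $\mathbb E\|x^k-x'\|^2=O(1/k)$. Thus, with vanishing probabilities, each node ends up at the minimizer of its own cost.

The proofs rest on two lemmas. The first shows that the variance created by missing messages is paid for by the smaller mean step, up to a term proportional to the disagreement of $x^\bullet$. Fix $k$, omit it from the notation, and write

$$e=x-x^\bullet,\qquad y_{ij}=x_i-x_j,\qquad c_{ij}=x_i^\bullet-x_j^\bullet,\qquad u_{ij}=p_{ij}y_{ij}-c_{ij},\qquad |u|^2=\sum_EW_{ij}\|u_{ij}\|^2 .$$

**Lemma 2.3.** *Under the hypotheses of Theorem 2.1,*

$$\mathbb E_k\|x^{k+1}-x^\bullet\|_\Delta^2\le(1-\beta\alpha\mu)\|e\|_\Delta^2-\beta|u|^2+Z,\qquad Z=2\sum_EW_{ij}(1-p_{ij})\langle c_{ij},y_{ij}\rangle .$$

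*Proof.* Let $h=\alpha(\nabla F(x)-\nabla F(x^\bullet))$ and $v_i=\sum_{j\in\Omega_i}W_{ij}u_{ij}$. Since $\alpha\nabla F(x^\bullet)=-\mathcal Lx^\bullet$, the mean direction is $\bar g:=\mathbb E_kg=h+v$. Strong convexity and cocoercivity [17, Section 2.1] give

$$\langle e,h\rangle\ge\alpha\mu\|e\|^2,\qquad\|h\|^2\le\alpha L\langle e,h\rangle.\tag{8}$$

Put $T=\langle e,h\rangle+|u|^2$.

Let $H=M-\Delta$. This matrix is $0$ in case (F) and $\alpha\nabla^2F(x)$ in case (S). The matrix $M$ is $\mathcal F_k$-measurable, and $\|M_i^{-1}\|\le1/\Delta_{ii}$, so that $\|M^{-1}z\|_\Delta\le\|z\|_{\Delta^{-1}}$ for every $z$. Expanding the square and using $\Delta M^{-1}=I-HM^{-1}$, we get

$$\mathbb E_k\|e-M^{-1}g\|_\Delta^2\le\|e\|_\Delta^2-2\langle e,\bar g\rangle+V+\|\bar g\|_{\Delta^{-1}}^2+2\langle He,M^{-1}\bar g\rangle,\tag{9}$$

where $V=\mathbb E_k\|g-\bar g\|_{\Delta^{-1}}^2$.

*The variance.* By Cauchy–Schwarz,

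$$\|g_i-\bar g_i\|^2\le d_i\sum_{j\in\Omega_i}W_{ij}(\xi_{ij}-p_{ij})^2\|y_{ij}\|^2 .$$

Since $d_i\le\Delta_{ii}$, it follows that $V\le2\sum_EW_{ij}p_{ij}(1-p_{ij})\|y_{ij}\|^2$. Reciprocity gives $u_{ji}=-u_{ij}$, and hence

$$\langle z,v\rangle=\sum_EW_{ij}\langle z_i-z_j,u_{ij}\rangle\quad\text{for all }z.\tag{10}$$

Take $z=e$, so that $z_i-z_j=y_{ij}-c_{ij}$. On each edge we have the identity

$$-\langle y-c,\,py-c\rangle+p(1-p)\|y\|^2=-\|py-c\|^2+(1-p)\langle c,y\rangle .$$

Summing it over the edges yields

$$-2\langle e,\bar g\rangle+V\le-2T+Z.\tag{11}$$

*The mean step.* Let $\nu=\lambda_{\max}(\Delta^{-1/2}\mathcal L\Delta^{-1/2})$. Then $\nu=1-\lambda_n$ in case (F) and $\nu=2-\tau$ in case (S). By (10), $\langle z,v\rangle\le\sqrt{z^T\mathcal Lz}\,|u|\le\sqrt\nu\,\|z\|_\Delta|u|$ for all $z$. Therefore $\|v\|_{\Delta^{-1}}\le\sqrt\nu\,|u|$. With (8), the triangle inequality and Cauchy–Schwarz, this gives

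$$\|\bar g\|_{\Delta^{-1}}^2\le\Big(\nu+\frac{\alpha L}{\min_i\Delta_{ii}}\Big)T.\tag{12}$$

In case (F), the factor in (12) equals $2-\beta$, and $H=0$. In case (S), the factor is at most $2-\tau+\tau/64\le2$, and (8) gives

$$\|He\|_{\Delta^{-1}}^2\le\frac{\alpha^2L^2}{\delta}\|e\|^2\le\frac{\alpha L^2}{\delta\mu}T\le\frac{\tau^2}{64}T .$$

The last term of (9) is then at most $2\|He\|_{\Delta^{-1}}\|\bar g\|_{\Delta^{-1}}\le\sqrt2\,\tau T/4$. Since $1/64+\sqrt2/4<1/2$, the last two terms of (9) sum to at most $(2-\beta)T$ in both cases.

By (11), the right side of (9) is at most $\|e\|_\Delta^2-\beta T+Z$. Finally, $T\ge\alpha\mu\|e\|_\Delta^2+|u|^2$, because $\Delta\preceq I$. □

The second lemma compares (2) with the iteration in which all links work ($\pi=1$) or none does ($\pi=0$). Let $\Phi_\pi(x)=\alpha F(x)+\frac\pi2x^T\mathcal Lx$. Its minimizer $\hat x$ is $x^\bullet$ for $\pi=1$ and $x'$ for $\pi=0$. Put

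$$U_k=\Phi_\pi(x^k)-\Phi_\pi(\hat x),\qquad \eta^k=\nabla\Phi_\pi(x^k)-g^k .$$

**Lemma 2.4.** *Let Assumption 2.1 hold, and let $\gamma>0$. Put $\Gamma=1+\alpha L$, $a=\gamma\alpha\mu/(4\Gamma^2)$ and $K=1/\gamma+\gamma/(4\Gamma^2)$. Then $a\le1/2$ and*

$$U_{k+1}\le(1-a)U_k+K\|\eta^k\|^2.\tag{13}$$

*If $\mathbb P(\xi_{ij}^k\ne\pi\mid\mathcal F_k)\le\epsilon_k$ for all links, then*

$$\mathbb E_k\|\eta^k\|^2\le2\epsilon_k\,(x^k)^T\mathcal Lx^k,\qquad\mathbb E_k\|\eta^k\|\le\epsilon_k\sqrt{2n\,(x^k)^T\mathcal Lx^k}.\tag{14}$$

*Proof.* For both methods, $\|M^k\|\le\Gamma$ and

$$2M^k-\alpha LI-\mathcal L\succeq\gamma I .$$

For the first order method the last inequality is immediate from (3). For the second order method it follows from $2M^k-\mathcal L\succeq Q+2\alpha\mu I$. In particular $\gamma\le2\Gamma$, and so $a\le1/2$.

Let $v=x^{k+1}-x^k$, so that $\nabla\Phi_\pi(x^k)=\eta^k-M^kv$. Smoothness gives

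$$U_{k+1}\le U_k+\langle\eta^k,v\rangle-\tfrac12v^T(2M^k-\alpha LI-\mathcal L)v\le U_k-\tfrac\gamma4\|v\|^2+\tfrac1\gamma\|\eta^k\|^2 .$$

Strong convexity gives $2\alpha\mu U_k\le\|\nabla\Phi_\pi(x^k)\|^2\le2\Gamma^2\|v\|^2+2\|\eta^k\|^2$. Eliminating $\|v\|^2$ proves (13).

Next, $\eta_i^k=\sum_{j\in\Omega_i}W_{ij}(\pi-\xi_{ij}^k)(x_i^k-x_j^k)$. The first bound in (14) follows from Cauchy–Schwarz at each node. For the second, $\mathbb E_k\|\eta^k\|\le\epsilon_k\sum_{i,j}W_{ij}\|x_i^k-x_j^k\|$, and we apply Cauchy–Schwarz with $\sum_{i,j}W_{ij}=n$. □

We can now prove both theorems.

*Proof of Theorem 2.1.* In both cases $\beta\le2$ and $\beta\alpha\mu\le1$. In case (F) the latter follows from $\beta\alpha\mu\le(2-\alpha L)\alpha L$. Write $q=q_k$. We bound $Z$ in two ways.

First suppose that $q<1$, and put $o_{ij}=(1-p_{ij})/p_{ij}\le q/(1-q)$. Then $(1-p_{ij})y_{ij}=o_{ij}(u_{ij}+c_{ij})$, and completing the square gives

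$$Z-\beta|u|^2\le\sum_EW_{ij}\Big(2o_{ij}+\frac{o_{ij}^2}\beta\Big)\|c_{ij}\|^2\le\frac{4qJ}{\beta(1-q)^2}.$$

Second, for any $q$, use $y_{ij}=c_{ij}+e_i-e_j$ and $e^T\mathcal Le\le2\|e\|_\Delta^2$ to obtain

$$Z\le2qJ+2q\sqrt{2J}\,\|e\|_\Delta\le\frac{\beta\alpha\mu}2\|e\|_\Delta^2+\frac{6qJ}{\beta\alpha\mu}.$$

With the better of these two bounds, Lemma 2.3 yields

$$\mathbb E_k\|x^{k+1}-x^\bullet\|_\Delta^2\le\rho\|x^k-x^\bullet\|_\Delta^2+\frac{6J\,q_k}{\beta\max\{(1-q_k)^2,\alpha\mu\}}.$$

Taking expectations, iterating and using (1) gives (4). The choice $q_t\equiv1$ gives the uniform bound, and $q_t\equiv1-p_{\min}$ gives (5). □

*Proof of Theorem 2.2.* We prove (a) and (c) together. In (a) take $\pi=1$ and $\epsilon_k=q_k$, and in (c) take $\pi=0$. Put $\bar q=a\alpha\mu/(32K)$ and $\varrho=\sqrt{1-a}$.

We first show that $B=\sup_k\mathbb E[(x^k)^T\mathcal Lx^k]$ is finite. Under the hypotheses of Theorem 2.1 this is already known. Otherwise $\epsilon_k\le\bar q$ for all large $k$. Since $\mathcal L\preceq2I$ and $U_k\ge\frac{\alpha\mu}2\|x^k-\hat x\|^2$,

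$$(x^k)^T\mathcal Lx^k\le\frac{8U_k}{\alpha\mu}+2\hat x^T\mathcal L\hat x .$$

By (13) and (14), $\mathbb EU_{k+1}\le(1-a/2)\,\mathbb EU_k+4K\bar q\,\hat x^T\mathcal L\hat x$ for all large $k$. Hence $B<\infty$.

Now (13), its square root, and (14) give

$$\mathbb EU_{k+1}\le\varrho^2\,\mathbb EU_k+2KB\epsilon_k,\qquad\mathbb E\sqrt{U_{k+1}}\le\varrho\,\mathbb E\sqrt{U_k}+\sqrt{2nKB}\,\epsilon_k .$$

Iterating these inequalities proves (a) and (c).

For (b), let $e^k=x^k-x^\bullet$. Define $\mathcal L_k$ by $[\mathcal L_kx]_i=\sum_{j\in\Omega_i}W_{ij}\xi_{ij}^k(x_i-x_j)$, and put $b^k=(\mathcal L-\mathcal L_k)x^\bullet$. By (2),

$$b^k=\alpha\big(\nabla F(x^k)-\nabla F(x^\bullet)\big)+\mathcal L_ke^k+M^k(e^{k+1}-e^k).$$

There are finitely many link patterns. Therefore $\|b^k\|\le C_0(\|e^k\|+\|e^{k+1}\|)$, where $C_0$ depends only on $\alpha,L,W$. For the same reason, $b^k$ lies in a fixed finite set. Let $b_{\min}$ and $b_{\max}$ be the smallest and largest nonzero norms in that set.

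Uniformity gives $\mathbb E_kb^k=q_k\mathcal Lx^\bullet$, where $\mathcal Lx^\bullet\neq0$. Hence

$$\mathbb P(b^k\ne0\mid\mathcal F_k)\ge q_k\|\mathcal Lx^\bullet\|/b_{\max}.\tag{15}$$

On the event $b^k\ne0$ we have $\|e^k\|+\|e^{k+1}\|\ge b_{\min}/C_0$. This proves (7), and with it the necessity of the conditions in the first two items. If $\sum_kq_k=\infty$, then (15) and Lévy's conditional Borel–Cantelli lemma show that, almost surely, $b^k\ne0$ infinitely often. So $x^k\not\to x^\bullet$ almost surely.

Conversely, if $q_k$ tends to zero, tends to zero R-linearly, or is summable, then (6) applies and its right side has the same property. In the summable case, $\sum_k\|e^k\|^2<\infty$ almost surely. □

## 3 Results and Discussion

We now show that the step-size conditions and the reciprocity assumption cannot be dispensed with. We then compare the results with the main theorem of [1].

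### 3.1 Analysis of the step-size thresholds

**Theorem 3.1.** *Fix any $W$ and $0<\mu\le L$. Consider the first order method with $\gamma\le0$, or the second order method with $\gamma<0$. There are scalar costs satisfying Assumption 2.1 and a point $x^0$ such that $x^k\not\to x^\bullet$ when all links work. In the models of [1] with $p_k>0$ and $\sum_k(1-p_k)<\infty$, the same failure has positive probability.*

*Proof.* For the first order method, take $f_i(y)=Ly^2/2$, and let $x^0$ be an eigenvector of $W$ for $\lambda_n$. Then $x^\bullet=0$ and $x^k=(\gamma-1)^kx^0$.

For the second order method, let $Qv=\chi v$ with $v\ne0$, and put $\bar h=2\mu+\chi/\alpha$. Since $\gamma<0$, we have $\bar h\in(\mu,L)$. Choose an even continuous function $f_i''$ with values in $[\mu,L]$ such that

$$f_i''(v_i)=\mu,\qquad\int_0^{v_i}f_i''(y)\,dy=\bar hv_i,$$

and set $f_i'(0)=0$. Then $x^\bullet=0$. At $x=v$ we have $M=D+\alpha\mu I$ and

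$$g=(\alpha\bar hI+2D-Q)v=2Mv .$$

Thus $v$ is mapped to $-v$. By symmetry, $-v$ is mapped back to $v$.

In the models of [1], all links work forever with probability $\prod_kp_k^n>0$. □

In particular, on a bipartite graph such as a grid, no positive step size guarantees convergence of the second order method when $L>2\mu$. When $L<2\mu$, Theorem 2.2 applies for every step size and every graph.

### 3.2 Analysis of the second order method under persistent sparsification

For the first order method, reciprocal sparsification does not shrink the stable step-size range. For the second order method it does.

Let $G_n$, $n\ge5$, be the 4-regular graph on $\mathbb Z_n$ that joins $i$ to $i\pm1$ and $i\pm2$, with all weights equal to $w=1/5$. Its adjacency eigenvalues have the form $2\cos t+2\cos2t\ge-9/4$. Hence $\delta=4/5$, $\chi\ge7/20$ and $\tau\ge7/16$. For every $n$, case (S) therefore applies when $\alpha\le\mu/(420L^2)$, and $\gamma\ge1/10$ when $\alpha\le1/(4L)$.

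**Theorem 3.2.** *Let $500\mu/L^2\le\alpha\le1/(4L)$. There are an even $n$, smooth costs on $\mathbb R^2$ satisfying Assumption 2.1, a deterministic reciprocal link sequence on $G_n$, and a point $x^0$ such that the second order iterates diverge geometrically.*

*Proof.* We first construct a trajectory, and then costs that produce it. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\kappa=2\alpha\mu,\qquad\zeta_+=\frac1{4/5+\kappa},\qquad\zeta_-=\frac1{4/5+\kappa+\alpha L/2},$$

$$\zeta_1=\frac{\zeta_++\zeta_-}2,\qquad\zeta_2=\frac{\zeta_+-\zeta_-}2,\qquad\zeta=\zeta_1+\mathrm i\zeta_2 .$$

The hypothesis forces $L\ge2000\mu$, and

$$\varepsilon:=\frac{\zeta_2}{\zeta_1}=\frac{\alpha L/2}{8/5+2\kappa+\alpha L/2}\in[\alpha L/4,\;0.08].$$

Choose an even $n$ such that $\psi=2\pi/n\in[\varepsilon/2,\varepsilon]$. Then

$$\varepsilon\sin\psi-(1-\cos\psi)\ge0.99\,\varepsilon\psi-\frac{\psi^2}2\ge\frac{\varepsilon^2}3\ge\frac{\alpha^2L^2}{48}>\frac\kappa w.\tag{16}$$

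*The trajectory.* At iteration $k$, activate both directions of the edges $\{j,j+1\}$ with $j\equiv k\pmod2$, and no other links. For these $j$ we look for iterates of the form

$$x_j^k=e^{\mathrm ij\psi}\,\overline{u_k},\qquad x_{j+1}^k=e^{\mathrm ij\psi}u_k .$$

Suppose for now that, along the trajectory,

$$\nabla f_i(x_i^k)=2\mu x_i^k\ \text{ for all }i,\qquad(M_j^k)^{-1}g_j^k=\bar\zeta g_j^k,\qquad(M_{j+1}^k)^{-1}g_{j+1}^k=\zeta g_{j+1}^k.\tag{17}$$

Then (2) preserves the stated form, with

$$u_{k+1}=e^{\mathrm i\psi}\,\overline{u_k-\zeta\big(\kappa u_k+w(u_k-\overline{u_k})\big)} .$$

With $\kappa'=\kappa+2w$, this real-linear map has the matrix

$$A=\begin{pmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{pmatrix}\begin{pmatrix}1-\kappa\zeta_1&\kappa'\zeta_2\\-\kappa\zeta_2&1-\kappa'\zeta_1\end{pmatrix}.$$

Its trace is $2w(\zeta_1\cos\psi+\zeta_2\sin\psi)$, and its determinant is $-1+(\kappa+\kappa')\zeta_1-\kappa\kappa'|\zeta|^2$. By (16),

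$$\det(I-A)\le2\zeta_1\big[\kappa-w(\varepsilon\sin\psi-1+\cos\psi)\big]<0 .$$

So $A$ has a real eigenvalue $R>1$. Let $u_0$ be a corresponding eigenvector. The resulting points satisfy $|x_i^k|=R^k|u_0|$, and all the vectors $g_i^k$ are nonzero.

*The costs.* Given $g\ne0$ and a sign, let $S$ be the reflection that takes $g$ to $\pm\mathrm ig$. The symmetric matrix $\zeta_1I+\zeta_2S$ has eigenvalues $\zeta_\pm$ and takes $g$ to $(\zeta_1\pm\mathrm i\zeta_2)g$. It equals $(\frac45I+\alpha(2\mu I+P))^{-1}$ for a symmetric $P$ with eigenvalues $0$ and $L/2$. Thus (17) holds provided that, at each point $x_i^k$, the cost $f_i$ has gradient $2\mu x_i^k$ and a prescribed Hessian $2\mu I+P_i^k$ of this type.

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $r_0>0$ and $t\in(0,1]$, put

$$\phi(y)=\tfrac12y^TPy\;\omega\big(t\ln(\|y\|/r_0)\big),\qquad\phi(0)=0 .$$

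This function is smooth and is supported in the ball of radius $r_0$, with $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=P$. The gradient and the Hessian of the cutoff factor are $O(t/\|y\|)$ and $O(t/\|y\|^2)$. Hence $\nabla^2\phi=\omega P+O(tL)$ uniformly, and for small $t$ we have $-\mu I\preceq\nabla^2\phi\preceq(L/2+\mu)I$.

For each $i$, the points $x_i^k$ are distinct and tend to infinity. Let $f_i(y)$ be $\mu\|y\|^2$ plus one such bump centered at each $x_i^k$, with $P=P_i^k$ and disjoint supports of radius at most one. Then $f_i$ is smooth, satisfies (17), and obeys $\mu I\preceq\nabla^2f_i\preceq(3\mu+L/2)I\preceq LI$. □

### 3.3 Analysis of reciprocity and of higher moments

Case (F) of Theorem 2.1 has no counterpart for arbitrary transmission patterns, even when $\alpha L$ is a small fixed number.

**Theorem 3.3.** *For every $b\in(0,1/2)$ there are a network with $1+\lambda_n>1/2$, scalar quadratic costs satisfying Assumption 2.1 with $\alpha L=b$, and a point $x^0$ such that the first order unidirectional method has the following properties.*

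*(a) It diverges geometrically for some periodic sequence of sets of transmitting nodes.*

*(b) If the nodes transmit independently with a constant probability $p\in(0,1)$, then $\mathbb E\|x^k\|^2\to0$ geometrically, while $\sup_k\mathbb E\|x^k\|^r=\infty$ for all sufficiently large $r$.*

*Proof.* Fix an integer $m$ with $(m+1)b>2$. Take a rooted tree with levels $0,\dots,m$, in which every non-leaf has $N$ children. Add a node $*$ adjacent to the root and to all leaves. Put $w=1/(N+2)$. The edges between $*$ and the leaves get weight $wN^{-m}$, and all other edges get weight $w$.

The diagonal of $W$ is positive. The adjacency matrix of the tree has norm at most $2\sqrt N$, and the weighted star at $*$ has norm at most $2w$. Hence $\lambda_n\ge-(2\sqrt N+2)w>-1/2$ for large $N$.

Let $f_i(y)=\mu y^2/2$ at $*$ and at the leaves, and $f_i(y)=Ly^2/2$ elsewhere. We first compute with $\mu=0$. We work on vectors that are constant on each level, written $(x_0,\dots,x_m,x_*)$. The three maps below preserve this subspace, and the constants in $O(\cdot)$ depend only on $m$ and $b$.

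Let $A_1$ be the iteration matrix when only $*$ transmits. It fixes $x_*$, moves the leaves toward $x_*$, and multiplies levels $1,\dots,m-1$ by $1-b$. It maps $x_0$ to $(1-b-w)x_0+wx_*$. Therefore $A_1^\ell x\to x_*v$ as $\ell\to\infty$, where

$$v_*=v_m=1,\qquad v_1=\dots=v_{m-1}=0,\qquad v_0=\frac w{b+w}=O(w).$$

Let $A_2$ be the matrix when levels $1,\dots,m$ transmit. On bounded vectors it acts by

$$x_l\mapsto-bx_l+x_{l+1}+O(w)\quad(l<m),\qquad x_m\mapsto x_m+O(w),\qquad x_*\mapsto x_*+w(x_m-x_*).$$

Start from $v$ and drop the $O(w)$ terms. The successive values at the root then have the generating function $t^m(1+bt)^{-m}(1-t)^{-1}$. Its coefficient of $t^{m+2}$ is

$$\vartheta=1-mb+\tfrac12m(m+1)b^2>1 .$$

Thus $A_2^{m+2}v$ has the value $\vartheta+O(w)$ at the root. The leaves stay at $1+O(w)$ during these steps, so the value at $*$ is $1+O(w^2)$.

Let $A_3$ be the matrix when only the root transmits. It maps $x_*$ to $x_*+w(x_0-x_*)$. For large $N$,

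$$[A_3A_2^{m+2}v]_*=1+w(\vartheta-1)+O(w^2)>1 .$$

Fix such an $N$. As $\ell\to\infty$, the product $A_3A_2^{m+2}A_1^\ell$ tends to a rank-one matrix that has this number as a simple eigenvalue. A simple real eigenvalue persists under small real perturbations. So, for some finite $\ell$ and some $\mu>0$, the product has a real eigenvalue $R>1$. Taking $x^0$ to be a corresponding eigenvector proves (a), with period $\ell_0=\ell+m+3$.

For (b), we have $\sigma=0$ and $x^\bullet=0$, so (4) gives $\mathbb E\|x^k\|^2\le\rho^k\|x^0\|^2$. On the other hand, the pattern of (a) is followed for $j$ periods with probability at least $\min\{p,1-p\}^{n\ell_0j}$. Hence

$$\mathbb E\|x^{j\ell_0}\|^r\ge\big(\min\{p,1-p\}^{n\ell_0}R^r\big)^j\|x^0\|^r,$$

which is unbounded for large $r$. □

### 3.4 Comparison with the earlier convergence theorem

Parts (a) and (b) of [1, Theorem 2.1] follow from (6) with $q_k=1-p_k$. They now hold in mean square, without independence and without the restriction $\alpha<1/(2L)$. They also extend to the second order method under $\alpha(L-2\mu)<\chi$, and Theorem 2.2(b) supplies their converses.

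No speed is lost in the first order case. The proof of [1, Lemma 2.2] uses only $\gamma>0$, and gives $\|x^{k+1}-x^\bullet\|\le\theta\|x^k-x^\bullet\|+\|\eta^k\|$ with $\theta=\max\{1-\alpha\mu,\alpha L-\lambda_n\}$. By (14), we may therefore take $\varrho=\theta$ in (6) for $r=1$.

For part (c) of that theorem, Theorem 2.1 shows that the boundedness hypothesis always holds. Moreover, for a fixed $p_{\min}$, (5) bounds the limiting error norm by $O(\sqrt\alpha)$ as $\alpha\to0$, whereas the bound in [1] is proportional to $1/\alpha$.

One correction to [1] is needed. Part (c) there states a limiting expected error of order $(1-p_{\min})^2$. For constant $p_k=p$ and costs without a common minimizer, (7) gives

$$\limsup_k\mathbb E\|x^k-x^\bullet\|\ge c^2(1-p)/2 .$$

The iterates are bounded in expectation uniformly in $p$, so the squared bound fails for $p$ close to one. The extra factor enters through the constant in [1, Lemma 2.4], whose proof yields only the first power. By (6) and (7), the exact order is $1-p$.

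## 4 Conclusions

For smooth, strongly convex local costs, the first order method with reciprocal sparsified links is mean square stable on the same step-size range as with perfect communication. The undamped second order method behaves differently. When the link probabilities tend to one, its threshold is $\alpha(L-2\mu)=\chi$. Stability for all reciprocal links on non-bipartite graphs holds at step sizes of order $\mu/L^2$, and in the worst case requires that order. For both methods with $\gamma>0$, uniform links and no common local minimizer, the probability sequences that give mean square, linear and almost sure convergence to $x^\bullet$ are characterized exactly.

Three questions about the second order method remain open. The first is the boundary case $\gamma=0$. The second is stability under arbitrary probabilities on bipartite graphs. The third is whether independent transmissions allow a larger order than $\mu/L^2$, since the link sequence in Theorem 3.2 is deterministic.
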